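\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dP}{d_{\mathcal{P}}}
\newcommand{\eps}{\epsilon}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Robust Proper Learning of Log-concave Distributions\\ in Linear Time with a Near-Optimal Approximation Factor}
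\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of fitting a log-concave density, in total variation distance, to samples from an arbitrary density $f$ on $\R$ or $\Z$. Let $\opt$ be the distance from $f$ to the log-concave family. Diakonikolas, Kane and Stewart obtained error $O(\opt)+\eps$ from the optimal number $n=O(\eps^{-5/2})$ of samples in time $\widetilde O(n^{8/5})$, and asked for a near-linear time algorithm. Even with unbounded computation, the best factor in front of $\opt$ known for a proper estimator has been $3$.

We give a proper algorithm that uses $n=O(\eps^{-5/2})$ samples and runs in time $O(n)$. For any fixed $\gamma>0$, it achieves error $(3+\gamma)\opt+\eps$ with high probability, and it also returns a hypothesis with expected error at most $2.68\,\opt+\eps$. On $\R$ its factor in expectation is at most $c^*+\gamma$, where $c^*$ is the best factor of any proper estimator with any finite sample size. We prove that $2.125\le c^*<2.68$. In particular, proper estimators for this family are strictly less robust than non-proper ones, whose factor can approach $2$.
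\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In density estimation we observe independent samples from a density $f$, and we try to reconstruct $f$ with the help of a model, that is, a family of densities believed to approximate it. An algorithm for this task can be judged by three quantities:
\begin{itemize}
\item the number of {\em samples} it needs for a given accuracy;
\item its {\em running time}, as a function of that number;
\item its {\em approximation factor}, which compares its error with the distance from $f$ to the model.
\end{itemize}
The algorithm is {\em proper} if its output belongs to the model. This matters whenever the estimate is passed to a procedure that relies on the shape assumption.

Our model is the family of univariate log-concave densities. It contains the Gaussian, exponential, uniform, binomial and Poisson distributions, and it is one of the standard models of shape-constrained statistics. For non-proper learning of this family, the three quantities above can be nearly optimized at once~\cite{ADLS17,HJOR22}. For proper learning, only the sample size has been settled. This leads to the question studied here: {\em can a single proper algorithm be optimal in sample size, running time and approximation factor?}

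\subsection{Our Results and Comparison to Prior Work}

\begin{definition}
Let $D\in\{\R,\Z\}$. A function $g:D\to\R_+$ is {\em log-concave} if it is the restriction to $D$ of $e^{\phi}$ for a concave $\phi:\R\to[-\infty,\infty)$. We write $\LC(D)$ for the set of log-concave probability densities on $D$. For a density $f$ on $D$, let $\opt=\inf_{g\in\LC(D)}\dtv(f,g)$.
\end{definition}

\begin{definition}\label{def:cstar}
A number $c\ge0$ is {\em achievable} if for every $\eps>0$ there is a randomized estimator, using a fixed finite number of samples, whose output $h\in\LC(\R)$ satisfies $\E\,\dtv(f,h)\le c\cdot\opt+\eps$ for every density $f$ on $\R$. Let $c^*$ be the infimum of the achievable numbers.
\end{definition}

This definition puts no bound on the sample size or on computation. Set
\[
c_\R=c^*,\qquad c_\Z=\frac{25+2\sqrt5}{11}=2.679\ldots
\]

\begin{theorem}[Main Result]\label{thm:main}
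Fix $\gamma>0$ and $D\in\{\R,\Z\}$. There is an algorithm that, given $\eps\in(0,1/10)$ and $n=O(\eps^{-5/2})$ samples from an arbitrary density $f$ on $D$, runs in time $O(n)$ and outputs piecewise exponential densities $h,h'\in\LC(D)$ such that
\begin{itemize}
\item[(i)] $\dtv(f,h)\le(3+\gamma)\,\opt+\eps$ with probability at least $1-e^{-1/\sqrt\eps}$;
\item[(ii)] $\E\,\dtv(f,h')\le(c_D+\gamma)\,\opt+\eps$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:factor}
We have $17/8\le c^*\le(25+2\sqrt5)/11$.
\end{theorem}

The closest earlier result is the main theorem of Diakonikolas, Kane and Stewart~\cite{DKS16}. It has the same sample size, running time $\widetilde O(n^{8/5})$, and error $O(\opt)+\eps$ with probability $9/10$, for an unspecified constant. Part~(i) resolves their open problem of finding a near-linear time algorithm, and does so without logarithmic factors. Since $\Omega(\eps^{-5/2})$ samples are necessary (see~\cite{DL01,DKS16}), both the sample size and the running time are optimal up to constants. Apart from sorting the samples into bins, our algorithm takes only $O(\eps^{-2}\log^2(1/\eps))$ time.

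To our knowledge, part~(ii) is new even as a statistical statement. Minimum distance estimators~\cite{Yat85,DL01}, and the TV-estimator for log-concave densities of Baraud, Halconruy and Maillard~\cite{BHM22}, have risk bounds with leading constant $3$. On the other side, the non-proper estimator of Hao, Jain, Orlitsky and Ravindrakumar~\cite{HJOR22} attains every factor above $2$ in expectation. Theorem~\ref{thm:factor} shows that no proper estimator can match it.

The results have three limitations. We do not determine the value of $c^*$; the algorithm contains a constant close to it as a parameter, and the explicit choice $c_\Z$ is valid on both domains. Factors below $3$ are proved in expectation only. Finally, the constants in the sample size and running time grow very quickly as $\gamma\to0$.

\subsection{Related Work}

\paragraph{Approximation Factors in Density Estimation.}
Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08} showed that randomization lowers the factor for choosing between two densities from $3$ to $2$ in expectation. Bousquet, Kane and Moran~\cite{BKM19} showed that non-proper estimators attain factor $2$ for every finite family. For families of size $k$, Aamand, Aliakbarpour, Chen and Silwal~\cite{AACS25} proved that the best expected factor of a proper estimator is $3-2/k$ in the worst case. So for an infinite family, a factor below $3$ must come from the structure of the family.

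\paragraph{Algorithms for Log-concave Densities.}
Robust non-proper algorithms based on piecewise polynomials appear in~\cite{CDSS14,ADLS17,HJOR22}. Compton and Li~\cite{CL26} recently extended this approach to the Hellinger distance. Proper algorithms on finite domains were developed for property testing~\cite{ADK15,CDGR16}, and the log-concave maximum likelihood estimator is computable in polynomial time~\cite{ADSSV19}. These proper methods do not guarantee error $O(\opt)+\eps$ in total variation.

\subsection{Overview of our Techniques}

Suppose we already have a log-concave estimate $p$ with error about $R$. We build a partition into $O(R^{-1/2})$ cells such that every log-concave density near $p$ is determined, up to a small fraction of $R$, by its cell masses. The allocation of cells follows the piecewise linear approximation theorem of~\cite{DKS16}. The idea of correcting a pilot estimate cell by cell comes from~\cite{HJOR22}.

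As in~\cite{DKS16}, we then optimize over piecewise exponential functions by dynamic programming. The saving comes from rounding the {\em deviation from $p$} on a geometric scale, which leaves only $O(\log(1/R))$ possible values at each breakpoint. Two knapsack counters, in the style of~\cite{IK75}, enforce normalization and closeness to $p$. The program takes time $\widetilde O(R^{-2})$. We use it to halve $R$ repeatedly, until $R=O(\opt+\eps)$.

To go below the factor $3$, we consider a game in which the learner chooses a hypothesis and an adversary chooses the log-concave density closest to $f$. The adversary can also hide noise at scales too fine for the sample to see, as in the birthday-paradox lower bounds of~\cite{CDSS14,BKM19}. Once this is included in the payoff, the game determines $c^*$ exactly. To bound its value, we use the fact that for any list of log-concave functions, some log-concave function lies between the pointwise quantiles of orders $a$ and $2a$. This is in the spirit of the sandwich theorem of~\cite{BMN94}. Finally, the payoff is bilinear in Hilbert space vectors that range over sets of diameter $O(\sqrt R)$. A method of Cox, Juditsky and Nemirovski~\cite{JN16,CJN17} therefore solves the game with a constant number of calls to the dynamic program.

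\subsection{Organization}
Section~\ref{sec:prelims} fixes notation and collects elementary facts. Section~\ref{sec:proof} proves both theorems, and Section~\ref{sec:disc} lists open questions. Three proofs are placed in the appendix.

\section{Preliminaries}\label{sec:prelims}

The domain $D$ carries Lebesgue or counting measure. Intervals are subsets of $D$, and $|I|$ is the measure of $I$. We write $g(I)=\int_Ig$, $\|g\|_1^I=\int_I|g|$ and $a_+=\max(a,0)$. For densities, $\dtv(g,h)=\frac12\|g-h\|_1=\int(g-h)_+$. On $\R$ we take log-concave functions to be upper semicontinuous, and we identify intervals with their closures. On $\Z$ the endpoints of a bounded interval are its least and greatest elements.

To {\em cut $J$ into $k$ parts} means to divide it into $k$ intervals whose measures are as equal as possible, or into single points if $D=\Z$ and $|J|\le k$. Each part is then a single point or has measure at most $2|J|/k$. Given values $v_x\ge0$ at finitely many points $x$, their {\em hull} is the least log-concave function $u$ with $u(x)\ge v_x$ for all these $x$. It is piecewise exponential, with breakpoints among the given points.

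We count operations on real numbers. Arithmetic, comparisons, $\exp$, $\log$ and rounding have unit cost; rounding is used only to place numbers on grids. In error bounds, $O(\cdot)$ hides absolute constants. In counts, sample sizes and running times it may depend on parameters that are declared constant, all of which will depend on $\gamma$ only.

\begin{lemma}\label{lem:facts}
Let $g\in\LC(D)$, $G(x)=g((-\infty,x])$ and $S(x)=g([x,\infty))$.
\begin{itemize}
\item[(i)] For $x<y$ we have $g(y)G(x)\le g(x)G(y)$ and $g(x)S(y)\le g(y)S(x)$. The functions $G$ and $S$ are log-concave.
\item[(ii)] If $g$ has maximum $M$ at $x_0$, then $g(\{x:|x-x_0|>t/M\})\le2e^{-t}$ for $t\geq 0$.
\end{itemize}
\end{lemma}
\begin{proof}
Integrate $g(y)g(x-t)\le g(x)g(y-t)$ and $g(x)g(y+t)\le g(y)g(x+t)$ over $t\ge0$ to get the two inequalities. Thus $g/S$ is nondecreasing. Now $(\log S)'=-g/S$ on $\R$, and $S(x+1)/S(x)=1-g(x)/S(x)$ on $\Z$. Hence $S$ is log-concave. Since $g/S\ge M$ from $x_0$ onwards, the right tail in (ii) has mass at most $e^{-t}$. The statements for $G$ and the left tail are symmetric.
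\end{proof}

\begin{lemma}\label{lem:rough}
Cut an interval $Z$ into $k$ parts, and let $g$ be log-concave with $g\le H$ on $Z$.
\begin{itemize}
\item[(i)] Replacing $g$ by its average on each part changes it by at most $4H|Z|/k$ in $L_1$.
\item[(ii)] If $u\le g$ is log-concave and $u\ge g-\zeta$ at the endpoints of the parts, then $\|g-u\|_1^Z\le4H|Z|/k+\zeta|Z|$.
\end{itemize}
\end{lemma}
\begin{proof}
As $g$ is unimodal, its oscillations on the parts sum to at most $2H$. Single points have oscillation zero, and (i) follows. On each part $u$ is at least the smaller of its endpoint values, so $g-u$ is at most $\zeta$ plus the oscillation of $g$. This gives (ii).
\end{proof}

For a partition $\cP$ of $D$ into $K$ intervals, let $\dP(g,h)=\frac12\sum_{I\in\cP}|g(I)-h(I)|$, so that $\dP\le\dtv$. If $q$ is the empirical distribution of $n'$ samples from $f$, then $\E\,\dP(q,f)\le\sqrt{K/n'}$. By McDiarmid's inequality,
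\begin{equation}\label{eq:sample}
n'=O\big((K+\eps^{-1/2})/\eta^2\big)\text{ samples give }\dP(q,f)\le\eta\text{ with probability at least }1-e^{-3/\sqrt\eps}.
\end{equation}
We call this {\em estimating $f$ on $\cP$ to within $\eta$}.

For a bounded interval $W$ and $H\ge1$, let $\cW(H)$ be the set of $g\in\LC(D)$ that are supported on $W$ and bounded by $H/|W|$. The next lemma is proved in Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
For every $\sigma\in(0,1)$ there is $H=H(\sigma)$ with the following property. From $O(\eps^{-1/2})$ samples of $f$ we can compute, in time $O(1/\eps)$, a bounded interval $W$ such that, with probability at least $1-e^{-3/\sqrt\eps}$, every $g\in\LC(D)$ with $\dtv(f,g)\le8/17$ is within distance $\sigma$ of a member of $\cW(H)$.
\end{lemma}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:factor}: The Algorithm and its Analysis}\label{sec:proof}

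\subsection{Describing Log-concave Densities by Cell Masses}

A {\em frame} is a finite partition $\cP$ of $D$ into intervals, called {\em cells}, together with a probability density $w_I$ on each cell $I$. For a density or measure $g$ put
\[
Tg=\sum_{I\in\cP}g(I)\,w_I .
\]
The map $T$ is an $L_1$ contraction on each cell, and $\dtv(Tg,Th)=\dP(g,h)$. We call $g$ {\em $\eta$-regular} if $\|g-Tg\|_1\le\eta$. For $\eta$-regular densities $g,h$ we have
\begin{equation}\label{eq:regular}
\dtv(g,h)\le\dP(g,h)+\eta .
\end{equation}
An {\em $L$-objective} is a function $\Psi(g)=\sum_I\psi_I(g(I))$ in which each $\psi_I:\R_+\to\R$ is $L$-Lipschitz and can be evaluated in constant time.

\paragraph{The frame around $p$.}
Let $p\in\LC(D)$ and $0<R\le1/32$, and let $m$ be a large integer constant. Put $\tau_j=2R\cdot4^j$ for $0\le j\le j^*$, where $j^*\ge1$ is the largest index with $\tau_{j^*}\le1/4$. Choose {\em quantile points} $a_0\le\dots\le a_{j^*}\le b_{j^*}\le\dots\le b_0$ with
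\[
p((-\infty,a_j))\le\tau_j\le p((-\infty,a_j]),\qquad p((b_j,\infty))\le\tau_j\le p([b_j,\infty)).
\]
The cells are of four kinds.
\begin{enumerate}
\item The nonempty intervals $(a_j,a_{j+1})$ and $(b_{j+1},b_j)$ are {\em blocks} of {\em level} $\tau_j$. If nonempty, $(a_{j^*},b_{j^*})$ is a block of level $\tau_{j^*}$. A block $B$ of level $\tau$ is cut into $k_B=\lceil(m/R)^{1/2}\tau^{1/4}\rceil$ {\em segments}, and each segment is cut into $m$ cells.
\item Let $\ell=|[b_1,b_0]|$. The right {\em margin} $(b_0,b_0+m\ell]$ is cut into $m^2$ cells. The left margin is defined symmetrically from $a_0,a_1$.
\item The two half-lines beyond the margins are cells.
\item If $D=\Z$, each quantile point is a cell.
\end{enumerate}
Since $\sum_j\tau_j^{1/4}=O(1)$, there are $K=O(R^{-1/2})$ cells. For a function $g$ that is positive on the blocks, let $\tilde g$ be the function that is exponential on each segment and agrees with $g$ at the endpoints of that segment. We take $w_I$ proportional to $\tilde p$ for cells in blocks, uniform for the other bounded cells, and arbitrary for the half-lines. Finally, let
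\[
\cB(\rho)=\{g\in\LC(D):\dP(g,p)\le\rho\}.
\]

\begin{lemma}\label{lem:regular}
If $m$ exceeds an absolute constant, every $g\in\cB(R)$ satisfies $\|g-p\|_1=O(R)$ and $\|g-Tg\|_1=O(R/m)$.
\end{lemma}
\begin{proof}
The masses that $g$ and $p$ give to a union of cells differ by at most $R$. All the bounds below apply to $p$ as well, since $p\in\cB(R)$.

{\em Blocks.} Let $B$ have level $\tau$. Then $g(B)\le17\tau$, and $g$ has mass at least $\tau/2$ on each side of $B$. So $g>0$ on $B$, and Lemma~\ref{lem:facts}(i) gives, for $x<y$ in $B$,
\[
|\log g(y)-\log g(x)|\le\log\big(1+2g([x,y])/\tau\big).
\]
The right side is at most $\log35$. Using also $g([x,y])\le2(y-x)\max_Bg$, we obtain
\begin{equation}\label{eq:block}
\max_Bg\le35\min_Bg,\qquad\max_Bg=O(\tau/|B|),\qquad\log g\text{ is }O(1/|B|)\text{-Lipschitz on }B.
\end{equation}
On a segment $J$, we have $0\le\log g-\log\tilde g\le|J|\,\delta_J$, where $\delta_J$ is the decrease of the slope of $\log g$ inside $J$. By~\eqref{eq:block}, $\sum_{J\subseteq B}\delta_J=O(1/|B|)$. Single points contribute no error, so
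\[
\|g-\tilde g\|_1^B\le\max_Bg\cdot(2|B|/k_B)^2\sum_{J\subseteq B}\delta_J=O(\tau/k_B^2)=O(\sqrt\tau\,R/m).
\]
The levels are geometric, and therefore
\begin{equation}\label{eq:interp}
\sum_B\|g-\tilde g\|_1^B=O(R/m).
\end{equation}

On a segment $J$ with endpoints $x\le y$, the ratio $\chi=\tilde g/\tilde p$ is an exponential function. Let $e_J=\max_J|\chi-1|$, which is attained at an endpoint. If $x<y$, then $|\chi'|$ varies by a factor of at most $35^2$ on the real interval $[x,y]$, so $|\chi'|=O(e_J/(y-x))$. Hence $|\chi-1|\ge e_J/2$ on a subset of $J$ of measure $\Omega(|J|)$; this is trivially true when $x=y$. By~\eqref{eq:block}, $\tilde p(J)e_J=O(\|\tilde g-\tilde p\|_1^J)$. With~\eqref{eq:interp} this gives
\begin{equation}\label{eq:ratio}
\sum_J\tilde p(J)\,e_J=O(\|g-p\|_1+R/m).
\end{equation}
On a cell $I\subseteq J$, the function $T\tilde g$ is $\tilde p$ times an average of $\chi$ over $I$. So $\|\tilde g-T\tilde g\|_1^I$ is at most $\tilde p(I)$ times the oscillation of $\chi$ on $I$. These oscillations sum to at most $2e_J$, and $\tilde p(I)\le70\,\tilde p(J)/m$ unless $I$ is a single point. By~\eqref{eq:interp} and~\eqref{eq:ratio}, the blocks contribute $O((R+\|g-p\|_1)/m)$ to $\|g-Tg\|_1$.

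{\em Margins and half-lines.} We treat the right side. We claim that
\begin{equation}\label{eq:margin}
g(x)=O(R/\ell)\qquad\text{on the margin.}
\end{equation}
If $B=(b_1,b_0)$ is nonempty, then $\ell\le3|B|$. For $y\in B$ we have $G(y)\ge1-9R\ge1/2$, so $g(x)\le2g(y)$ by Lemma~\ref{lem:facts}(i), and~\eqref{eq:block} proves the claim. If $B$ is empty, then $D=\Z$, $\ell\le2$ and $g(x)\le3R$, so the claim holds again. By Lemma~\ref{lem:rough}(i), the margin contributes $O(R/m)$. Next, $S(b_1)\ge7R$ and $S(b_1+\ell)=g((b_0,\infty))\le3R$. As $S$ is log-concave, the half-line has mass $S(b_1+(m+1)\ell)\le3R(3/7)^m=O(R/m)$.

Altogether $\|g-Tg\|_1=O((R+\|g-p\|_1)/m)$. Consequently
\[
\|g-p\|_1\le\|g-Tg\|_1+2R+\|Tp-p\|_1\le2R+O((R+\|g-p\|_1)/m).
\]
For large $m$ this yields both assertions.
\end{proof}

The {\em nodes} of the frame are the endpoints of the segments, the endpoints of the margin cells, and the quantile points. No node lies strictly between the endpoints of a cell. We now show that very few values need to be considered at each node.

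\begin{lemma}\label{lem:round}
We can compute, for each node $x$, a set $\Lambda_x$ of $O(\log(1/R))$ values such that for every $g\in\cB(R)$ some hull $u$ of values $v_x\in\Lambda_x$ satisfies $\|g-u\|_1=O(R/m)$.
\end{lemma}
\begin{proof}
Let $H_x$ be the bound on $g(x)$, valid throughout $\cB(R)$, given by~\eqref{eq:block} or~\eqref{eq:margin}. If two bounds apply, take the smaller. For a quantile point of $\Z$, take $H_x=1$. Let $\zeta_x=R^2H_x/m^2$. The set $\Lambda_x$ consists of $0$, of $p(x)$, and of the positive numbers among
\[
p(x)\pm\zeta_x(1+m^{-2})^i,\qquad0\le i\le\lceil\log(m^2/R^2)/\log(1+m^{-2})\rceil .
\]
Let $v_x$ be the largest element of $\Lambda_x$ that is at most $g(x)$. Since $|g(x)-p(x)|\le H_x$,
\begin{equation}\label{eq:round}
0\le g(x)-v_x\le\big(|g(x)-p(x)|+R^2H_x\big)/m^2 .
\end{equation}
The hull $u$ of these values satisfies $u\le g$, because $g$ is log-concave.

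Consider a segment $J$, and let $\theta$ be the maximum of $1-v_x/g(x)$ over its endpoints $x$. Log-concavity gives $u\ge(1-\theta)\tilde g$ on $J$. Hence
\[
\|g-u\|_1^J\le\|g-\tilde g\|_1^J+\theta\,\tilde g(J)\le\|g-\tilde g\|_1^J+35\,|J|\max_x\,(g(x)-v_x).
\]
At the endpoints we have $|J|\,|g(x)-p(x)|\le35\,\tilde p(J)e_J$. Also $\sum_J|J|\max_xH_x=O(\sum_j\tau_j)=O(1)$. By~\eqref{eq:interp}, \eqref{eq:ratio}, \eqref{eq:round} and Lemma~\ref{lem:regular}, the total error on the blocks is $O(R/m)$.

On a margin, \eqref{eq:round} is $O(R/(\ell m^2))$, so Lemma~\ref{lem:rough}(ii) bounds the error by $O(R/m)$. The half-lines have $g$-mass $O(R/m)$. The quantile points of $\Z$ contribute $O(\|g-p\|_1+R^2\log(1/R))/m^2=O(R/m)$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $\beta\in(0,1/2)$ be a constant, $R\le1/32$ and $\eta=\beta R$. Let $p\in\LC(D)$ be piecewise exponential with $O(R^{-1/2})$ pieces. In time $O(R^{-2})$ we can build a frame with $O(R^{-1/2})$ cells such that:
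\begin{itemize}
\item[(i)] every member of $\cB(R)$ is $\eta$-regular;
\item[(ii)] given $\rho\le R/2$ and an $L$-objective $\Psi$, we can find in time $O(R^{-2}\log^2(1/R))$ a piecewise exponential $h\in\cB(\rho+\eta)$, with $O(R^{-1/2})$ pieces, such that $\Psi(h)\le\inf_{\cB(\rho)}\Psi+L\eta$;
\item[(iii)] the cell containing a given point can be found in time $O(1)$.
\end{itemize}
\end{proposition}
We call it the frame around $p$ of {\em radius} $R$ and {\em accuracy} $\eta$.
\begin{proof}
Let $CR/m$ bound both $\|g-Tg\|_1$ in Lemma~\ref{lem:regular} and $\|g-u\|_1$ in Lemma~\ref{lem:round}. Put $e=(C+2)R/m$, and choose $m$ so large that $4e\le\eta$. This gives (i). The quantiles and cell masses of $p$ have closed forms on each piece.

For (ii), a {\em point} is a pair $(x,\log v)$ with $x$ a node and $v\in\Lambda_x\setminus\{0\}$. An {\em edge} joins two points at different nodes. A {\em chain} is a left-to-right sequence of points in which the slopes of consecutive edges do not increase. It defines a log-concave function $u$ by exponential interpolation, with $u=0$ outside the span of the chain. Every nonzero hull in Lemma~\ref{lem:round} has this form.

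Let $A^+(u)$ and $A^-(u)$ be the sums of $(u(I)-p(I))_+$ and of $(p(I)-u(I))_+$ over the cells, after each term is rounded down to a multiple of $R/(mK)$. The rounding changes each sum by at most $R/m$. Call a chain {\em feasible} if
\[
|A^+(u)-A^-(u)|\le e\qquad\text{and}\qquad A^-(u)\le\rho+e .
\]
The unrounded sums differ by exactly $\|u\|_1-1$. So for each $g\in\cB(\rho)$, the hull from Lemma~\ref{lem:round} is feasible, and its objective value is at most $\Psi(g)+Le$. Conversely, if $u$ is feasible then $h=u/\|u\|_1$ satisfies $\|h-u\|_1\le2e$ and $\dP(h,p)\le\rho+4e$. It therefore suffices to minimize $\Psi$ over feasible chains and normalize the result.

Give each chain an initial edge of slope $+\infty$ coming from $x=-\infty$, and a final edge of slope $-\infty$ going to $x=+\infty$. Charge a cell $I$ to the edge from $x$ to $x'$ if $x<\sup I\le x'$. Then $I\subseteq[x,x']$, so this edge determines $u(I)$. Thus $\Psi$, $A^+$ and $A^-$ are sums of edge weights, and the weights of one edge can be computed in time $O(K)$.

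For each edge and each pair of counter values, we store the least objective value of a partial chain that ends in that edge and has those values of $A^\pm$. In a feasible chain both counters stay below $R$, so there are $O(K^2)$ pairs. We process the $M=O(K\log(1/R))$ points from left to right. At each point we sort the incoming and outgoing edges by slope once. For each pair of counter values, a sweep with a running minimum then finds the best predecessor of every outgoing edge in time $O(M)$. The total time is $O(M^2K^2)=O(R^{-2}\log^2(1/R))$.

For (iii), Lemma~\ref{lem:facts}(i) gives $p\ge2R\max p$ on $[a_0,b_0]$, so $|[a_0,b_0]|\le1/(2R\max p)$. Cut this interval into $\lceil R^{-2}\rceil$ parts. Each part is a single point or has $p$-mass at most $R$. A closed interval joining two distinct quantile points has $p$-mass at least $6R$, so each part contains at most one quantile point. A table indexed by the parts thus locates any point relative to the quantile points in constant time. Inside a block or margin, the cell is found by rounding.
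\end{proof}

Before any estimate $p$ is available, we use a frame of constant size.

\begin{lemma}\label{lem:coarse}
Let $W$ be a bounded interval, and let $\bar H\ge2$ and $\eta\in(0,1)$ be constants. There is a frame with $O(1)$ cells in which every member of $\cW(\bar H)$ is $\eta$-regular. Given $1\le H\le\bar H/2$ and an $L$-objective $\Psi$, we can find in time $O(1)$ a piecewise exponential $h\in\cW(2H)$ with $\Psi(h)\le\inf_{\cW(H)}\Psi+L\eta$.
\end{lemma}
\begin{proof}
Cut $W$ into $k=\lceil10\bar H/\eta\rceil$ cells with uniform $w_I$, and add two half-lines. Regularity follows from Lemma~\ref{lem:rough}(i). Enumerate the hulls of all assignments of multiples of $1/(k|W|)$ in $[0,H/|W|]$ to the cell endpoints. Normalize those of mass at least $1/2$, and return the best. By Lemma~\ref{lem:rough}(ii), each $g\in\cW(H)$ is within $L_1$ distance $(4H+1)/k\le\eta/2$ of one of the hulls, and hence within $\eta$ of its normalization.
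\end{proof}

We refer to the minimization procedures of Proposition~\ref{prop:local} and Lemma~\ref{lem:coarse} as {\em the oracle}.

\subsection{The Approximation Factor as the Value of a Game}

For nonnegative integrable functions $q,g,h$, define
\[
\Gamma_q(g,h)=\int_{\{g>0\}}\min(q,g)\,\big(1-h/g\big)_+ .
\]

\begin{lemma}\label{lem:gamma}
The functional $\Gamma$ is $1$-Lipschitz in each of its three arguments with respect to $L_1$. It is nonincreasing in $h$, and depends on $h$ only through $\min(g,h)$. For densities $q,g,h$ and any frame:
\begin{itemize}
\item[(i)] $\dtv(q,h)\le\dtv(q,g)+\Gamma_q(g,h)$;
\item[(ii)] $\dtv(g,h)-\dtv(q,g)\le\Gamma_q(g,h)\le\dtv(g,h)$;
\item[(iii)] $\Gamma_q(Tg,Th)\le\Gamma_{Tq}(Tg,Th)$.
\end{itemize}
\end{lemma}
\begin{proof}
The integrand equals $(g-h)_+$ where $g\le q$, and $q(1-h/g)_+$ where $g>q$. It is continuous and its partial derivatives lie in $[-1,1]$, which gives the first assertions. For (i), integrate $\min(q,h)\ge\min(q,g)\min(1,h/g)$. For (ii), note that $\dtv(g,h)-\Gamma_q(g,h)=\int(g-q)_+(1-h/g)_+$. For (iii), the ratio $Th/Tg$ is constant on each cell $I$, and $\int_I\min(q,Tg)\le\min(q(I),g(I))$.
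\end{proof}

\begin{definition}
A number $\lambda$ is {\em admissible} for $D$ if, for every density $q$ on $D$ and every finite list $g_1,\dots,g_N\in\LC(D)$,
\[
\inf_{h\in\LC(D)}\ \sum_{i=1}^N\Gamma_q(g_i,h)\le\lambda\sum_{i=1}^N\dtv(q,g_i).
\]
\end{definition}

Our algorithm will turn an admissible $\lambda$ into a factor arbitrarily close to $1+\lambda$. The triangle inequality shows that $2$ is admissible. Log-concavity gives a smaller value.

\begin{proposition}\label{prop:upper}
The number $\lambda_0=(14+2\sqrt5)/11$ is admissible for $\R$ and for $\Z$.
\end{proposition}
\begin{proof}
For a density $u$, let $F(u)=\frac1N\sum_i\dtv(u,g_i)$. By Lemma~\ref{lem:gamma}(ii), it suffices to prove $\inf_{\LC(D)}F\le\lambda_0F(q)$. We may assume $N\ge2$. We may also assume that all $g_i$ are positive everywhere: both sides are $L_1$-continuous in the $g_i$, and a log-concave density can be approximated by truncating it and attaching steep exponential tails.

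Let $g_{(1)}(x)\le\dots\le g_{(N)}(x)$ be the sorted values $g_i(x)$, and let $u_k$ be the least log-concave majorant of $g_{(k)}$. The $u_k$ are positive, and they are integrable because the $g_i$ have a common bound $Ce^{-|x|/C}$. The function $u_1=\min_ig_i$ has mass at most $1$, and $u_N$ has mass at least $1$. By continuity, there are $k<N$ and $s\in[0,1]$ such that $h=u_k^{1-s}u_{k+1}^s$ has mass $1$. Then $h\in\LC(D)$ and $g_{(k)}\le h\le u_{k+1}$.

For $(x,t)\in D\times(0,\infty)$, let $\omega(x,t)$ be the fraction of indices $i$ with $g_i(x)<t$. Let $U$ and $Q$ be the regions under the graphs of $h$ and $q$. Both have measure $1$. We claim that, almost everywhere,
\begin{equation}\label{eq:sandwich}
\omega\ge k/N\ \text{ outside }U,\qquad\omega\le2k/N\ \text{ inside }U.
\end{equation}
The first bound follows from $h\ge g_{(k)}$. For the second, let $t<h(x)\le u_{k+1}(x)$. There are $y\le x\le z$ such that the exponential interpolant of $g_{(k+1)}(y)$ and $g_{(k+1)}(z)$ exceeds $t$ at $x$. At most $k$ of the $g_i$ are below $g_{(k+1)}$ at $y$, and at most $k$ are below it at $z$. All the others exceed $t$ at $x$, by log-concavity. This proves~\eqref{eq:sandwich}.

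Writing total variation as the integral of a positive part gives
\[
F(q)=\int_Q\omega=\int_{Q^c}(1-\omega),\qquad F(h)=\int_U\omega,\qquad\frac1N\sum_jF(g_j)=\int\omega(1-\omega).
\]
Let $\mu$ be the common measure of $Q\setminus U$ and $U\setminus Q$. If $\mu=0$, then $F(h)=F(q)$ and we are done. Otherwise let $a$ and $b$ be the averages of $\omega$ on $Q\setminus U$ and on $U\setminus Q$. By~\eqref{eq:sandwich}, $b\le2a$. We have $F(h)=F(q)+\mu(b-a)$, and by Jensen's inequality,
\[
\min_jF(g_j)\le2F(q)-\int_Q\omega^2-\int_{Q^c}(1-\omega)^2\le2F(q)-\mu\big(a^2+(1-b)^2\big).
\]
For $\kappa=2\sqrt5-4$ there is the identity
\[
a^2+(1-b)^2-\kappa(b-a)=\Big(a-\tfrac1{\sqrt5}\Big)^2+\Big(b-\tfrac2{\sqrt5}\Big)^2+\Big(\tfrac6{\sqrt5}-2\Big)(2a-b),
\]
whose right side is nonnegative. Hence $\kappa F(h)+\min_jF(g_j)\le(2+\kappa)F(q)$. Since $(2+\kappa)/(1+\kappa)=\lambda_0$, either $h$ or one of the $g_j$ has the required value.
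\end{proof}

The next two lemmas give the lower bounds. They are proved in Appendices~\ref{app:necessary} and~\ref{app:lower}.

\begin{lemma}\label{lem:necessary}
If $c$ is achievable, then $c-1$ is admissible for $\R$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Every $\lambda$ that is admissible for $\R$ satisfies $\lambda\ge9/8$.
\end{lemma}

\subsection{Main Algorithm}

Fix an admissible $\lambda\in[1,2]$ and a constant $\sigma\in(0,1)$, and let $N=\lceil\sigma^{-2}\rceil$. The input is a distribution $q$, given by its cell masses, in one of two settings. In both, the frame has accuracy $\eta=2^{-N-2}\sigma\rho$.
\begin{description}
\item[Local setting.] The frame is the one around $p$ of radius $12\rho\le1/32$, and $\dP(q,p)\le\rho/2$. We set $\cG=\cB(\rho)$ and $\cH=\cB(6\rho)$.
\item[Coarse setting.] Here $\rho=1$, $H$ is a constant, and the frame comes from Lemma~\ref{lem:coarse} with $\bar H=4H/\sigma$. We set $\cG=\cW(H)$ and $\cH=\cW(2H/\sigma)$, and let $p$ be uniform on $W$.
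\end{description}
All members of $\cG$ and $\cH$, and all outputs of the oracle for these families, are $\eta$-regular.

For a density $g$, define two vectors in $L_2(\cP\times[0,1])$:
\[
\bu_g(I,s)=\min\big(1,q(I)/g(I)\big)\,\mathbf 1[s<g(I)],\qquad\bv_g(I,s)=\mathbf 1[s\ge g(I)],
\]
with $\bu_g(I,\cdot)=0$ if $g(I)=0$. Then $\langle\bu_g,\bv_h\rangle=\Gamma_{Tq}(Tg,Th)$. Let $\mathrm{Proj}_\bu$ and $\mathrm{Proj}_\bv$ be the projections onto the balls of radius $\sqrt{48\rho}$ centered at $\bu_p$ and $\bv_p$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm} {\tt Fit}\\
Input: a local or coarse setting, and $q$.\quad Output: $h_0,h_1,\dots,h_N\in\LC(D)$.
\begin{enumerate}
\item Let $h_0$ be the oracle's output for minimizing $\dP(g,q)$ over $g\in\cG$.
\item Set $\by_1=\bu_p$ and $\bz_1=\bv_p$. For $t=1,\dots,N$:
\begin{enumerate}
\item let $g_t$ be the oracle's output for minimizing $\lambda\,\dP(g,q)-\langle\bu_g,\bz_t\rangle$ over $g\in\cG$;
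\item let $h_t$ be the oracle's output for minimizing $\langle\by_t,\bv_h\rangle$ over $h\in\cH$;
\item set $\by_{t+1}=\mathrm{Proj}_\bu\big(\by_t-(\bz_t-\bv_{h_t})/\sqrt N\big)$ and $\bz_{t+1}=\mathrm{Proj}_\bv\big(\bz_t-(\bu_{g_t}-\by_t)/\sqrt N\big)$.
\end{enumerate}
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:fit}
Algorithm {\tt Fit} runs in time $O(\rho^{-2}\log^2(2/\rho))$. For every $g\in\cG$ and every density $f'$ with $\dP(f',q)\le\sigma\rho$,
\[
\dtv(f',h_0)\le3\,\dtv(f',g)+O(\sigma\rho),\qquad\frac1N\sum_{t=1}^N\dtv(f',h_t)\le(1+\lambda)\,\dtv(f',g)+O(\sigma\rho).
\]
\end{theorem}
\begin{proof}
We have $\dP(h_0,q)\le\dP(g,q)+\eta$ and $\dP(g,q)\le\dtv(f',g)+\sigma\rho$. By~\eqref{eq:regular}, $\dtv(g,h_0)\le2\dtv(f',g)+O(\sigma\rho)$, which gives the first bound.

{\em The oracle calls.} As maps from the number $g(I)$ into $L_1[0,1]$, the coordinates $\bu_g(I,\cdot)$ and $\bv_g(I,\cdot)$ are $2$-Lipschitz and $1$-Lipschitz. Indeed, if $g(I)$ grows from $x$ to $x'$, then $\bu_g$ gains at most $x'-x$ on $[x,x')$ and loses at most $x(1-x/x')\le x'-x$ on $[0,x)$. Both vectors take values in $[0,1]$. Therefore $\|\bu_g-\bu_p\|_2^2$ and $\|\bv_g-\bv_p\|_2^2$ are at most $4\dP(g,p)\le48\rho$, for every $g$ in $\cG\cup\cH$ or returned by the oracle. So these vectors lie in the two balls.

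Each projection only scales the displacement from the center by a factor in $[0,1]$. By induction, $\|\by_t-\bu_p\|_\infty$ and $\|\bz_t-\bv_p\|_\infty$ are at most $2^{t-1}-1$, and on each cell $\by_t$ and $\bz_t$ are step functions with $O(t)$ steps. Thus Step~2 minimizes $2^{N+1}$-objectives, and each call has error at most $2^{N+1}\eta\le\sigma\rho$. There are $2N+1$ calls in all, which gives the running time.

{\em The duality gap.} Let $\Pi(g,h)=\langle\bu_g,\bv_h\rangle-\lambda\,\dP(g,q)$. For $g\in\cG$ and $h\in\cH$, the choices of $g_t$ and $h_t$ give
\begin{align*}
\Pi(g,h_t)-\Pi(g_t,h)&\le\langle\bu_g,\bv_{h_t}\rangle-\langle\bu_{g_t},\bv_h\rangle+\langle\bu_{g_t}-\bu_g,\bz_t\rangle+\langle\by_t,\bv_h-\bv_{h_t}\rangle+2\sigma\rho\\
&=\langle\bu_{g_t}-\by_t,\ \bz_t-\bv_h\rangle+\langle\bz_t-\bv_{h_t},\ \by_t-\bu_g\rangle+2\sigma\rho .
\end{align*}
We apply the usual analysis of projected gradient descent~\cite{Zin03}. Projection does not increase the distance to $\bv_h$, so
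\[
\langle\bu_{g_t}-\by_t,\bz_t-\bv_h\rangle\le\frac{\sqrt N}2\Big(\|\bz_t-\bv_h\|_2^2-\|\bz_{t+1}-\bv_h\|_2^2\Big)+\frac{\|\bu_{g_t}-\by_t\|_2^2}{2\sqrt N}.
\]
The sum over $t$ is $O(\rho\sqrt N)$, and the same holds for the other inner product. Hence
\begin{equation}\label{eq:gap}
\frac1N\sum_t\Pi(g,h_t)\le\frac1N\sum_t\Pi(g_t,h)+O(\sigma\rho)\qquad\text{for all }g\in\cG,\ h\in\cH .
\end{equation}

{\em The value.} Apply admissibility to the density $Tq$ and the list $g_1,\dots,g_N$. As the $g_t$ are $\eta$-regular, some $h\in\LC(D)$ satisfies
\begin{equation}\label{eq:value}
\frac1N\sum_t\Gamma_{Tq}(g_t,h)\le\frac\lambda N\sum_t\dP(g_t,q)+O(\sigma\rho).
\end{equation}
We show that $h$ can be taken in $\cH$.

In the local setting, $\dtv(g_t,p)\le2\rho$ and $\dtv(g_t,Tq)\le2\rho$ by~\eqref{eq:regular}. If $h\notin\cH$, then $\dtv(g_t,h)\ge4\rho$. Lemma~\ref{lem:gamma}(ii) then gives $\Gamma_{Tq}(g_t,h)\ge2\rho\ge\Gamma_{Tq}(g_t,p)$ for all $t$, so we may replace $h$ by $p$.

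In the coarse setting, $g_t\in\cW(2H)$. Replacing $h$ by the log-concave function $\min(h,2H/|W|)\mathbf 1_W$ leaves the left side of~\eqref{eq:value} unchanged. If this function has mass at least $\sigma$, normalizing it gives a member of $\cH$ and does not increase the left side. Otherwise, replacing it by $0$ and then by $p$ increases the left side by at most $\sigma$.

Now $h\in\cH$ is $\eta$-regular, so $\Gamma_{Tq}(g_t,h)$ is within $2\eta$ of $\langle\bu_{g_t},\bv_h\rangle$. Thus~\eqref{eq:gap} and~\eqref{eq:value} give $\frac1N\sum_t\Pi(g,h_t)\le O(\sigma\rho)$ for all $g\in\cG$. Finally, by Lemma~\ref{lem:gamma},
\[
\dtv(f',h_t)-\dtv(f',g)\le\Gamma_{f'}(g,h_t)\le\Gamma_{Tf'}(Tg,Th_t)+2\eta\le\langle\bu_g,\bv_{h_t}\rangle+O(\sigma\rho).
\]
The average of the right side is at most $\lambda\,\dP(g,q)+O(\sigma\rho)\le\lambda\,\dtv(f',g)+O(\sigma\rho)$.
\end{proof}

\subsection{Putting Everything Together}

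It remains to find a center and a radius for {\tt Fit}. Fix an admissible $\lambda\in[9/8,2]$ and a constant $\alpha\in(0,1/100)$, and put $r_0=\alpha^2/384$ and $\sigma=\alpha r_0$. To {\em return the result of} {\tt Fit} means to output $h=h_0$ and $h'=h_t$ for a uniformly random $t\in\{1,\dots,N\}$. Every estimate below uses fresh samples.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm} {\tt Learn}\\
Input: $\eps$ and samples from $f$.\quad Output: $h,h'\in\LC(D)$.
\begin{enumerate}
\item Obtain $W$ and $H$ from Lemma~\ref{lem:window}. In the coarse setting, let $q$ estimate $f$ to within $\sigma$, and run {\tt Fit}. If $\dP(h_0,q)>r_0$, return the result of {\tt Fit}. Otherwise set $(p,r)=(h_0,r_0)$.
\item While $r>\eps$:
\begin{enumerate}
\item Build the frame around $p$ of radius $(2+1/\alpha)r$ and accuracy $r/10$. Let $q$ estimate $f$ on it to within $r/10$.
\item Let $p'$ be the oracle's output for minimizing $\dP(g,q)$ over $g\in\cB(3r)$.
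\item If $\dP(p',q)>r/2$, leave the loop. Otherwise set $(p,r)=(p',r/2)$.
\end{enumerate}
\item Build the frame of the local setting around $p$ with $\rho=r/\alpha^2$. Let $q$ estimate $f$ on it to within $\sigma\rho$. If $\dP(p,q)>r/\alpha$, return $h=h'=p$. Otherwise run {\tt Fit} and return its result.
\end{enumerate}}}
\medskip

\begin{proposition}\label{prop:learn}
Algorithm {\tt Learn} uses $O(\eps^{-5/2})$ samples and time. Let $g^*\in\LC(D)$ and $\Delta=\dtv(f,g^*)$. With probability at least $1-e^{-1/\sqrt\eps}$ over the samples,
\[
\dtv(f,h)\le(3+O(\alpha))\Delta+O(\eps),\qquad\E_t\,\dtv(f,h')\le(1+\lambda+O(\alpha))\Delta+O(\eps),
\]
where $\E_t$ averages over the final random index.
\end{proposition}
\begin{proof}
All radii are at most $12r_0/\alpha^2=1/32$, and $r\ge\min(r_0,\eps/2)$ throughout. By~\eqref{eq:sample}, a step with parameter $r$ draws $O(\eps^{-1/2}r^{-2})$ samples. By Proposition~\ref{prop:local} and Theorem~\ref{thm:fit}, it spends constant time per sample and $O(r^{-2}\log^2(1/r))$ further time. The values of $r$ are geometric, so the totals are $O(\eps^{-5/2})$ for every input. Each of the at most $\log_2(1/\eps)+4$ sampling steps fails with probability at most $e^{-3/\sqrt\eps}$. Assume that none fails. Assume also that $\Delta\le8/17$, since otherwise $(1+\lambda)\Delta\ge1$ and the bounds are trivial.

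{\em Step 1.} Take $g^\circ\in\cW(H)$ with $\dtv(g^\circ,g^*)\le\sigma$. Then $\dP(g^\circ,q)\le\Delta+2\sigma$ and $\dP(h_0,q)\le\Delta+3\sigma$. If the algorithm returns here, then $\Delta\ge r_0/2$, so $\sigma\le2\alpha\Delta$. Theorem~\ref{thm:fit} with $f'=f$ and $g=g^\circ$ then gives both bounds. Otherwise~\eqref{eq:regular} gives $\dtv(h_0,g^*)\le\Delta+r_0+4\sigma$. So the first pair $(p,r)$ satisfies
\begin{equation}\label{eq:inv}
\dtv(p,g^*)\le\Delta+2r .
\end{equation}

{\em Step 2.} Suppose that~\eqref{eq:inv} holds and $r\ge\alpha\Delta$. Then $g^*\in\cB((2+1/\alpha)r)$, so $g^*$ is $(r/10)$-regular. If $p'$ is accepted, then
\[
\dtv(p',g^*)\le\dP(p',q)+\dP(q,f)+\dP(f,g^*)+r/10\le\Delta+r,
\]
which is~\eqref{eq:inv} for the next pair. Hence~\eqref{eq:inv} holds up to and including the first pair with $r<\alpha\Delta$, if there is one. Any accepted update moves $p$ by at most $3r+2r/10\le4r$ in total variation, so the later updates move it by at most $8\alpha\Delta$ in all.

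If $r\ge4\Delta$, then~\eqref{eq:inv} holds and $g^*\in\cB(3r)$. In that case $\dP(p',q)\le r/4+2r/10<r/2$, so $p'$ is accepted. The final pair therefore satisfies
\begin{equation}\label{eq:final}
\dtv(p,g^*)\le(1+10\alpha)\Delta+2r,\qquad r\le4\Delta+\eps .
\end{equation}

{\em Step 3.} Note that $\sigma\rho\le\alpha r$. There are three cases.

If $\dP(p,q)>r/\alpha$, then $r/\alpha\le\dtv(p,f)+\sigma\rho\le3\Delta+3r$. So $r=O(\alpha\Delta)$, and~\eqref{eq:final} gives $\dtv(f,p)\le(2+O(\alpha))\Delta$.

Otherwise $\dP(p,q)\le r/\alpha\le\rho/2$, and Theorem~\ref{thm:fit} applies. If $g^*\in\cB(\rho)$, we use it with $f'=f$ and $g=g^*$. Its additive error is $O(\alpha r)=O(\alpha\Delta+\eps)$, as required.

If $g^*\notin\cB(\rho)$, then $r/\alpha^2\le2\Delta+2r$ by~\eqref{eq:final}, so $r=O(\alpha^2\Delta)$. We now use Theorem~\ref{thm:fit} with $f'=Tq$ and $g=p$. Since $\dtv(Tq,p)=O(r/\alpha)$, both $\dtv(p,h)$ and $\E_t\,\dtv(p,h')$ are $O(r/\alpha)=O(\alpha\Delta)$. By~\eqref{eq:final}, both errors are at most $(2+O(\alpha))\Delta$.
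\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:factor}]
In Proposition~\ref{prop:learn}, choose $g^*$ with $\Delta\le\opt+\eps$. The failure event adds at most $e^{-1/\sqrt\eps}\le\eps$ to the expected error. Take $\alpha$ to be a small multiple of $\gamma$, and divide $\eps$ by a constant. This proves part~(i) of Theorem~\ref{thm:main}, and gives
\begin{equation}\label{eq:achieve}
\E\,\dtv(f,h')\le(1+\lambda+\gamma/2)\,\opt+\eps
\end{equation}
for any admissible $\lambda\in[9/8,2]$. On $\Z$, the choice $\lambda=\lambda_0=c_\Z-1$ proves part~(ii).

On $\R$, let $\lambda^*$ be the infimum of the admissible numbers. Lemma~\ref{lem:lower} and Proposition~\ref{prop:upper} give $9/8\le\lambda^*\le\lambda_0$. Lemma~\ref{lem:necessary} gives $c^*\ge1+\lambda^*$, and~\eqref{eq:achieve} gives $c^*\le1+\lambda^*$. Thus $c^*=1+\lambda^*$, which proves Theorem~\ref{thm:factor}. Any rational $\lambda\le2$ with $\lambda^*<\lambda\le\lambda^*+\gamma/2$ is admissible, and with this choice~\eqref{eq:achieve} proves part~(ii).
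\end{proof}

\section{Discussion and Future Directions}\label{sec:disc}

For univariate log-concave densities, properness costs only constant factors in sample size and running time. It does raise the best approximation factor on $\R$, from $2$ or less to a constant $c^*\in[2.125,2.68)$, and a linear time algorithm comes arbitrarily close to that constant.

The main remaining problem is to compute $c^*$. By the identity $c^*=1+\lambda^*$, this is a question about finite lists of log-concave functions, in which sampling plays no role. We also do not know the optimal factor on $\Z$.

Our output $h'$ is a random member of a list of constant length. The average of that list is a mixture of $O(1)$ log-concave densities, and by convexity it attains the factor $c_D+\gamma$ with high probability. Can a single log-concave hypothesis attain a factor below $3$ with high probability? Finally, can the running time be made $\mathrm{poly}(1/\gamma)\cdot\eps^{-5/2}$?

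\begin{thebibliography}{ADSSV19}
\bibitem[AACS25]{AACS25} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, and S.~Silwal. How fast can you find a good hypothesis? arXiv:2509.03734, 2025.
\bibitem[ADK15]{ADK15} J.~Acharya, C.~Daskalakis, and G.~Kamath. Optimal testing for properties of distributions. In {\em NIPS}, 2015.
\bibitem[ADLS17]{ADLS17} J.~Acharya, I.~Diakonikolas, J.~Li, and L.~Schmidt. Sample-optimal density estimation in nearly-linear time. In {\em SODA}, 2017.
\bibitem[ADSSV19]{ADSSV19} B.~Axelrod, I.~Diakonikolas, A.~Sidiropoulos, A.~Stewart, and G.~Valiant. A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. In {\em NeurIPS}, 2019.
\bibitem[BHM22]{BHM22} Y.~Baraud, H.~Halconruy, and G.~Maillard. Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524, 2022.
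\bibitem[BKM19]{BKM19} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. In {\em COLT}, 2019.
\bibitem[BMN94]{BMN94} K.~Baron, J.~Matkowski, and K.~Nikodem. A sandwich with convexity. {\em Mathematica Pannonica}, 5, 1994.
\bibitem[CDGR16]{CDGR16} C.~Canonne, I.~Diakonikolas, T.~Gouleakis, and R.~Rubinfeld. Testing shape restrictions of discrete distributions. In {\em STACS}, 2016.
\bibitem[CDSS14]{CDSS14} S.~Chan, I.~Diakonikolas, R.~Servedio, and X.~Sun. Efficient density estimation via piecewise polynomial approximation. In {\em STOC}, 2014.
\bibitem[CJN17]{CJN17} B.~Cox, A.~Juditsky, and A.~Nemirovski. Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators. {\em J. Optim. Theory Appl.}, 172, 2017. arXiv:1506.02444.
\bibitem[CL26]{CL26} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
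\bibitem[DKS16]{DKS16} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Efficient robust proper learning of log-concave distributions. arXiv:1606.03077, 2016.
\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. {\em Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[HJOR22]{HJOR22} Y.~Hao, A.~Jain, A.~Orlitsky, and V.~Ravindrakumar. TURF: A two-factor, universal, robust, fast distribution learning algorithm. In {\em ICML}, 2022. arXiv:2202.07172.
\bibitem[IK75]{IK75} O.~Ibarra and C.~Kim. Fast approximation algorithms for the knapsack and sum of subset problems. {\em J. ACM}, 22, 1975.
\bibitem[JN16]{JN16} A.~Juditsky and A.~Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. {\em Math. Program.}, 156, 2016.
\bibitem[MS08]{MS08} S.~Mahalanabis and D.~\v{S}tefankovi\v{c}. Density estimation in linear time. In {\em COLT}, 2008.
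\bibitem[Yat85]{Yat85} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\em Ann. Statist.}, 13, 1985.
\bibitem[Zin03]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In {\em ICML}, 2003.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, with the stated probability the empirical mass of every interval is within $0.001$ of its mass under $f$. Sort the samples, and let $J$ be a shortest closed interval containing at least half of them. Its measure $\ell=|J|$ is positive almost surely. Let $t=\lceil\log(4/\sigma)\rceil$, and let $W$ be the set of points within distance $(200+40t)\ell$ of $J$.

Suppose that $g\in\LC(D)$ satisfies $\dtv(f,g)\le8/17$ and has maximum $M$ at $x_0$. Then $g(J)\ge1/2-0.001-8/17>1/40$, so $1/M\le40\ell$. The interval $J_0=\{x:|x-x_0|\le5/M\}$ has $g$-mass at least $1-2e^{-5}$ by Lemma~\ref{lem:facts}(ii). Its empirical mass is therefore at least $1-2e^{-5}-8/17-0.001>1/2$. Hence $\ell\le|J_0|\le11/M$, where on $\Z$ we use $M\le1$.

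Since $1/40>2e^{-5}$, the intervals $J$ and $J_0$ intersect, so $x_0$ is within $200\ell$ of $J$. Thus $W$ contains all points within $t/M$ of $x_0$, and $g(W)\ge1-\sigma/2$. The density $g$ conditioned on $W$ is log-concave, within distance $\sigma$ of $g$, and bounded by $2M\le22/\ell$. We may take $H=22(401+80t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:necessary}}\label{app:necessary}

\noindent{\bf Lemma~\ref{lem:necessary}.} {\em If $c$ is achievable, then $c-1$ is admissible for $\R$.}

\begin{proof}
Fix $q,g_1,\dots,g_N$ and $\xi\in(0,1)$. Approximate these densities to within total variation distance $\xi$ by densities $\bar q,\bar g_1,\dots,\bar g_N$ that have bounded support and are constant on the intervals of a common uniform grid. Take an estimator with factor $c$ and additive error $\xi$. Let $n$ be its sample size, and let $\hat h$ be its output on samples from $\bar q$.

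Fix $i$ and write $\bar g=\bar g_i$. Refine the grid into intervals of length $\delta$. On each small interval define $f$ as follows.
\begin{itemize}
\item If $\bar q\le\bar g$, then $f=\bar g$ on a fraction $\bar q/\bar g$ of the interval, and $f=0$ on the rest. (If $\bar g=0$, then $f=0$.)
\item If $\bar q>\bar g$, then $f=\bar g+(\bar q-\bar g)/\xi$ on a fraction $\xi$ of the interval, and $f=\bar g$ on the rest.
\end{itemize}
Then shift $f$ cyclically inside each small interval, by independent uniform amounts.

Each small interval has the same mass under $f$ and $\bar q$, and $f-\bar g$ does not change sign on it. So $f$ is a density with $\dtv(f,\bar g)=\dtv(\bar q,\bar g)$, and its distance from $\LC(\R)$ is at most $\dtv(\bar q,\bar g)+\xi$. Moreover $f\le H$ for some $H$ independent of $\delta$.

Let $h\in\LC(\R)$. On each small interval, let $\underline h$ be the infimum of $\min(h,H)$. As $\min(h,H)$ is unimodal, $\int\min(f,h)\le\int\min(f,\underline h)+2H\delta$. On an interval of the first kind, the average of $\min(f,\underline h)$ is $(\bar q/\bar g)\min(\bar g,\underline h)$. On one of the second kind, it is at most $\min(\bar g,\underline h)+\xi\underline h$. Using $\underline h\le h$, we get
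\[
\int\min(f,h)\le\int_{\{\bar g>0\}}\min(\bar q,\bar g)\min(1,h/\bar g)+\xi+2H\delta .
\]
Equivalently, for every choice of the shifts and every $h\in\LC(\R)$,
\begin{equation}\label{eq:hidden}
\dtv(f,h)\ge\dtv(\bar q,\bar g)+\Gamma_{\bar q}(\bar g,h)-\xi-2H\delta .
\end{equation}

Now draw the shifts, and then draw $n$ samples from $f$. The small intervals containing the samples have the same joint law as under $\bar q$. Given that these intervals are distinct, the positions inside them are independent and uniform, again as under $\bar q$. The probability of a collision tends to $0$ with $\delta$, so the law of the sample converges in total variation to that of $n$ samples from $\bar q$. Apply~\eqref{eq:hidden} to the output of the estimator, take expectations, and let $\delta\to0$:
\[
\dtv(\bar q,\bar g_i)+\E\,\Gamma_{\bar q}(\bar g_i,\hat h)-\xi\le c\,\big(\dtv(\bar q,\bar g_i)+\xi\big)+\xi .
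\]
The law of $\hat h$ does not depend on $i$. Summing over $i$ and using the Lipschitz property of $\Gamma$, we obtain
\[
\inf_{h\in\LC(\R)}\sum_i\Gamma_q(g_i,h)\le(c-1)\sum_i\dtv(q,g_i)+O((c+1)N\xi).
\]
Letting $\xi\to0$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\noindent{\bf Lemma~\ref{lem:lower}.} {\em Every $\lambda$ that is admissible for $\R$ satisfies $\lambda\ge9/8$.}

\begin{proof}
Split $[-2,2]$ at $0$. On each half, let $s\in[-1,1]$ be the coordinate centered at its midpoint. Let $\psi_1,\dots,\psi_4$ be the four functions that vanish on one half and equal $-1+s$ or $-1-s$ on the other. Let $Q=|s|-1$ on both halves. All five functions have integral $-2$. At each point the four values $\psi_i$ are $0$, $0$, $Q$ and $Q-2|s|$. It follows that, for every real $\theta$,
\begin{equation}\label{eq:median}
\frac14\sum_i|\psi_i-Q|=\frac12,\qquad\frac14\sum_i|\psi_i-\theta|\ge\frac12+\frac12(Q-\theta)_+ .
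\end{equation}

Let $\tau\to0$, and let $w$ be the density on $[-2,2]$ proportional to $e^{-\sqrt\tau|x|}$, so that $w=1/4+O(\sqrt\tau)$. Let $q$ be the density proportional to $we^{\tau Q}$. The function $-\sqrt\tau|x|+\tau\psi_i(x)$ is affine on each half. Let $\phi_i$ be the minimum of these two affine functions. It differs from $-\sqrt\tau|x|+\tau\psi_i(x)$ only where $|x|=O(\sqrt\tau)$, and there by $O(\tau)$. Let $g_i\in\LC(\R)$ be proportional to $e^{\phi_i}$ on $[-2,2]$ and zero elsewhere. Up to $L_1$ errors $o(\tau)$,
\[
g_i=w\,\big(1+\tau(\psi_i+1/2)\big),\qquad q=w\,\big(1+\tau(Q+1/2)\big).
\]
By~\eqref{eq:median}, $\frac14\sum_i\|g_i-q\|_1=\tau/2+o(\tau)$.

Take any $h\in\LC(\R)$, and define $\theta$ on $[-2,2]$ by $h=w\,(1+\tau(\theta+1/2))$. All error terms below are uniform in $h$. By~\eqref{eq:median},
\begin{equation}\label{eq:excess}
\frac14\sum_i\|g_i-h\|_1\ge\frac\tau2+\frac\tau2\int w\,(Q-\theta)_+-o(\tau)=\frac\tau2+\frac12\dtv(q,h)-o(\tau).
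\end{equation}

To bound $\dtv(q,h)$, work on one half, where $h/w$ is log-concave. For $s\in(0,1/2)$, let $E(s)$ be the sum of $|\theta-Q|$ over the four points $\pm s$ and $\pm(1-s)$. If $E(s)\le2$, then $\theta$ is bounded at these points, and taking logarithms of $h/w$ gives
\[
\theta(s)+\theta(-s)\ge\theta(1-s)+\theta(s-1)-O(\tau).
\]
On the other hand, $Q(1-s)+Q(s-1)-Q(s)-Q(-s)=2-4s$. So $E(s)\ge2-4s-O(\tau)$, and this also holds when $E(s)>2$. Integrating over $s$ shows that $\int|\theta-Q|\ge1/2-O(\tau)$ on each half. Hence $\dtv(q,h)\ge\tau/8-o(\tau)$, and~\eqref{eq:excess} gives $\frac14\sum_i\|g_i-h\|_1\ge9\tau/16-o(\tau)$.

Finally, $q\ge(1-O(\tau))g_i$ pointwise, so $\Gamma_q(g_i,h)\ge(1-O(\tau))\,\dtv(g_i,h)$. Therefore
\[
\inf_{h\in\LC(\R)}\sum_i\Gamma_q(g_i,h)\ge\Big(\frac98-o(1)\Big)\sum_i\dtv(q,g_i).\qedhere
\]
\end{proof}

\end{document}
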